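# Decision algorithms for a fragment of analysis over real closed fields. Four or five theories of differentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory RDF of Cantone and Cincotti is an unquantified fragment of real analysis with predicates for comparison, monotonicity, convexity, and bounds on first derivatives. It is decided by a reduction to Tarski's algebra, which is the same in all real closed fields. We ask what becomes of RDF itself over an arbitrary real closed field $K$, when functional variables range over all continuously differentiable maps $K\to K$.

We prove that the resulting theory is decidable for every $K$, and that only four or five theories occur. There are five under the continuum hypothesis, and four if every meager subgroup of $\mathbb R$ is null, so their number is independent of ZFC. If arbitrary quantifiers over numbers are allowed outside blocks of existential function quantifiers, the theories remain decidable and their number is six or seven.

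As a consequence, one can decide whether an RDF-formula is equivalent, over real closed fields, to the completeness axiom.

**Key words:** Decision procedures, Real closed fields, Completeness axiom, Measure and category.

**MS Classification 2020:** 03B25, 12J15, 26A48, 03E35.

## 1. Introduction

Tarski's decision method [16] has been extended to several languages with variables for functions. Continuous functions with monotonicity and convexity predicates were treated in [6, 5]. Cantone and Cincotti [4] added first derivatives, obtaining the theory RDF. Later work enriched this language [1], allowed sums of functions [2], and studied higher derivatives [3]; see also [11] for smooth functions of several variables. These results all concern the field $\mathbb R$.

Tarski's theorem has a second half: a statement of elementary algebra that holds in $\mathbb R$ holds in every real closed field. This half does not extend to RDF, since every incomplete ordered field carries a nonconstant function with zero derivative. Indeed, many theorems of calculus are equivalent to Dedekind completeness. This is the subject of Propp's "real analysis in reverse" [10]; see also [8]. There the statements are examined one at a time.

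In this paper we determine how the whole of RDF depends on the field. We attach to each real closed field one of seven *types*, and give for each type an algorithm that eliminates the functional variables. For an incomplete field, the type records how steep a monotone function can be while staying close to the identity, and whether a strictly increasing function can have zero derivative everywhere.

Six types are realized in ZFC. The seventh is realized under the continuum hypothesis (CH), but not in a model of Rosłanowski and Shelah [12]. Unquantified formulae fail to separate exactly two pairs of types, which leaves four or five theories. To our knowledge, the question has not been considered before.

The outline of our reduction comes from [6, 5, 4]: remove negative literals, order the endpoints, and interpolate between them. What is new is the solution of the interpolation problem without the mean value theorem, and the classification of fields to which it leads.

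Section 2 fixes the semantics and gives examples, and Section 3 describes a normal form. Types are introduced in Section 4. Section 5 contains the algorithm and its correctness proof. In Section 6 we construct fields of the various types and count the theories.

## 2. The RDF theory over a real closed field

Throughout, $K$ is a real closed field and $\mathbb A\subseteq K$ is the field of real algebraic numbers. An Archimedean $K$ is identified with a subfield of $\mathbb R$. We call $K$ *thick* if it is a subfield of $\mathbb R$ that is not Lebesgue null. Limits and derivatives are defined as usual, with $\varepsilon$ and $\delta$ ranging over $K$.

**Definition 2.1** ([4]). *Numerical terms* are built from numerical variables and $0,1$ by means of $+,-,\cdot,/$ and the constructs $f(t)$ and $D[f](t)$. Here $f$ is a functional variable or one of the constant functions $\mathbf 0,\mathbf 1$. The *atoms* are
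$$t_1=t_2,\quad t_1>t_2,\quad (f=g)_I,\quad (f>g)_{[t_1,t_2]},\quad (D[f]\bowtie t)_I,\quad P(f)_I .$$
In these, $\bowtie$ is one of $=,<,\le,>,\ge$, and $I$ is a closed interval whose ends are numerical terms or $\pm\infty$. The *flag* $P$ is Up, Down, Convex, Concave, or the strict version of one of these. An *RDF-formula* is a propositional combination of atoms.

**Definition 2.2.** A *$K$-interpretation* assigns elements of $K$ to the numerical variables and continuously differentiable maps $K\to K$ to the functional variables. An interval atom states that its property holds on the indicated interval of $K$. Up means nondecreasing, Down means nonincreasing, and convexity is defined by chords. We put $x/0=0$.

We write $\mathrm{Th}(K)$ for the set of RDF-formulae true in all $K$-interpretations. We write $\mathrm{Th}^+(K)$ for the first-order theory of the ordered field $K$ expanded by the relations $\{\bar x:\exists\bar f\,\varphi(\bar x,\bar f)\}$, one for each RDF-formula $\varphi$. Clearly $\mathrm{Th}^+(K)$ effectively determines $\mathrm{Th}(K)$.

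The following three members of $\mathrm{Th}(\mathbb R)$ will suffice to tell all the theories $\mathrm{Th}(K)$ apart.

**Example 1.** *A function with zero derivative has zero increment.*
$$\mathrm{Const}:\quad (D[f]=0)_{[0,1]}\longrightarrow f(0)=f(1).$$

**Example 2.** *A monotone function grows at least as fast as its derivative prescribes.*
$$\mathrm{Growth}:\quad \mathrm{Up}(f)_{[0,1]}\wedge(D[f]\ge1)_{[0,1]}\longrightarrow f(1)-f(0)\ge1 .$$

**Example 3.** *A function with zero derivative is not strictly increasing.*
$$\mathrm{Flat}:\quad (D[f]=0)_{[0,1]}\longrightarrow\neg\,\mathrm{Strict\_Up}(f)_{[0,1]} .$$

Some calculus survives over every $K$. The rules of differentiation hold, and a nondecreasing differentiable function has nonnegative derivative. Semialgebraic functions obey the usual derivative tests, by Tarski's theorem. We also have the following.

**Lemma 2.1.** *If $f$ is differentiable and convex on $[a,b]$, with chord slope $s$, then either $f$ is affine or $f'(a)<s<f'(b)$. A differentiable function that is (strictly) convex on two closed intervals with a common endpoint is (strictly) convex on their union.*

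*Proof.* Write $[x;y]$ for the slope of $f$ between $x$ and $y$. The map $x\mapsto[a;x]$ is nondecreasing and tends to $f'(a)$ as $x\to a$. So $f'(a)\le[a;x]\le s$, and $f'(a)=s$ forces $f$ to be affine. The point $b$ is treated in the same way.

Now let two intervals of convexity be adjacent at $c$, and let $x<y\le c<z$. If $y=c$, then $[x;y]\le f'(c)\le[y;z]$. If $y<c$, then $[x;y]\le[y;c]\le f'(c)\le[c;z]$, and $[y;z]$ is an average of $[y;c]$ and $[c;z]$. In both cases $[x;y]\le[y;z]$, strictly so under strict convexity. The case $x<c<y<z$ is symmetric. ⊣

## 3. The normalization process

Given $v_1<\dots<v_r$, the *cells* are the intervals $(-\infty,v_1]$, $[v_j,v_{j+1}]$, and $[v_r,+\infty)$.

**Definition 3.1.** An *ordered system* is a conjunction of:

1. a quantifier-free formula of ordered fields that implies $v_1<\dots<v_r$, where $r\ge1$;
2. the literals $y_j^f=f(v_j)$ and $t_j^f=D[f](v_j)$, for every $j$ and every functional variable $f$ of the system;
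3. unnegated interval atoms on cells, whose arguments and derivative bounds are variables.

**Lemma 3.1.** *From $\varphi(\bar x,\bar f)$ one can compute finitely many ordered systems $\psi_i(\bar x,\bar z,\bar g)$ such that $\exists\bar f\,\varphi$ is equivalent to $\bigvee_i\exists\bar z\,\exists\bar g\,\psi_i$ over every $K$.*

*Proof.* Replace $\mathbf 0$ and $\mathbf 1$ by variables required to be Up and Down everywhere and to have the right value at $0$. Name all subterms by new variables, and pass to disjunctive normal form. The failure of an interval atom is witnessed by at most three points. Hence each negated interval atom can be replaced by arithmetic conditions on new points and on values of functions or derivatives there.

Next, distinguish cases according to the equalities and the order among all endpoints and evaluation points, including $0$. An atom on an empty or one-point interval is true or is a pointwise condition. Any other interval atom is the conjunction of its restrictions to cells; for convexity and concavity this follows from Lemma 2.1. Finally, name all values and derivatives at the points $v_j$. ⊣

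In [4], $\mathrm{Up}(f)$ is also rewritten as $D[f]\ge0$. We must omit that step, because it relies on completeness.

## 4. Staircases and types

Our models will be assembled from semialgebraic functions and functions of the following kind.

**Definition 4.1.** Let $\lambda\in K$, $\lambda\ge0$. A *$\lambda$-staircase* is a nondecreasing map $S:K\to K$ such that $S'\equiv\lambda$ and $|S(x)-x|$ is bounded by an element of $K$, called an *error bound*. We let $\Sigma=\Sigma(K)$ be the set of those $\lambda$ for which a $\lambda$-staircase exists. The field $K$ is *singular* if some strictly increasing map $[0,1]\to K$ has derivative identically zero.

Replacing $S$ by $cS(x/c)$, with $c>0$, makes the error bound as small as we please. Composition shows that $\Sigma$ is closed under products, and convex combinations show that $\Sigma$ is convex. Also $1\in\Sigma$.

A *gap* is a partition of $K$ into nonempty open sets $A<B$. Two continuously differentiable functions can be joined across a gap without any matching condition (cf. [10]).

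**Lemma 4.1.** *Let $K\ne\mathbb R$. Any two points of $K$ are separated by a gap. If $g:(-1,1)\to[0,1]$ is nondecreasing and $g'\equiv\lambda$, then there is a $\lambda$-staircase, which is strictly increasing if $g$ is.*

*Proof.* Since $K$ is not Dedekind complete, it has a gap, and an affine map moves this gap between any two given points. Take a gap $(A,B)$ with $0\in A$ and $1\in B$, and put $W=A\cap(B-1)$. This is an open convex subset of $(-1,1)$, and any two of its points differ by less than $1$.

Choose representatives for the cosets of the additive group of finite elements of $K$. Let $Z$ consist of all sums of a representative and an integer. Distinct elements of $Z$ differ by at least $1$. Every $x$ has the form $z+u$ with $z\in Z$ and $0\le u<1$, and then $u\in W$ or $u-1\in W$. So the sets $z+W$ partition $K$. The required staircase is $S(z+w)=z+g(w)$, for $z\in Z$ and $w\in W$. ⊣

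Thus, for $K\neq\mathbb R$, we have $0\in\Sigma$, and $\Sigma$ is an initial segment of $K_{\ge0}$. Moreover, $K$ is singular if and only if it has a strictly increasing $0$-staircase.

For non-Archimedean $K$, put
$$O=\{x\in K:\ \text{the powers }x,x^2,x^3,\dots\text{ are bounded in }K\}.$$
This set is convex, symmetric, closed under products, and contains $2$. It is therefore a convex subring. If $O\ne K$, fix $\theta>0$ with $1/\theta\notin O$. Then $\theta^n\to0$, and the *balls* $x+\theta^nO$, $n\ge0$, form a base of the topology. Any two balls are nested or disjoint.

**Lemma 4.2.** *Let $K$ be non-Archimedean with $O\ne K$, and let $F:(-1,1)\to[0,1]$ be nondecreasing with $F'\ge2\lambda>0$. Then there are a partition of $(-1,1)$ into balls and a nondecreasing $g:(-1,1)\to[0,1]$ that is affine with slope $\lambda$ on each of them. In particular $\lambda\in\Sigma$.*

*Proof.* For each $x$ choose a ball $B(x)\subseteq(-1,1)$ around $x$ such that $|F(y)-F(x)|\ge\lambda|y-x|$ for $y\in B(x)$. Among the chosen balls through a given point there is a largest, so the maximal ones partition $(-1,1)$.

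Write each maximal ball as $B(x)$ for one fixed $x$, and put $g(y)=F(x)+\lambda(y-x)$ on it. The value $g(y)$ lies between $F(x)$ and $F(y)$. Hence $g$ takes values in $[0,1]$ and respects the order of distinct balls. Now apply Lemma 4.1. ⊣

The next lemma takes the place of the mean value theorem.

**Lemma 4.3.** *Let $K\ne\mathbb R$. Exactly one of the following holds:*

- $(\mathsf T)$ *$K$ is thick, and $\Sigma=[0,1]$;*
- $(\mathsf V)$ *$K$ is non-Archimedean, $O\ne K$, and $\Sigma=O_{\ge0}$;*
- $(\mathsf U)$ *$\Sigma=K_{\ge0}$.*

*Moreover, let $f$ be continuously differentiable and nondecreasing on $[a,b]$, with $f'\ge m>0$ and chord slope $s$. Then $s>0$ and $m/s\in\Sigma$. In case $(\mathsf T)$, $s=m$ only if $f'\equiv m$.*

*Proof.* We have $s>0$ because $f$ is not constant.

*Suppose $K$ is thick.* Then $K$ meets every measurable set $E\subseteq\mathbb R$ of positive measure, since otherwise it would miss the conull set $E+\mathbb Q$. Extend $f$ to a nondecreasing function $F$ on the real interval $[a,b]$. The set of interior points at which $F'$ exists and is less than $m$ is measurable and misses $K$, so it is null. By Lebesgue's theorem on monotone functions,
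$$f(b)-f(a)\ge\int_a^bF'\ge m(b-a).$$
If $f'\not\equiv m$, then $f'\ge m'>m$ on some subinterval. Adding the inequalities for that subinterval and the remaining ones gives $s>m$. Finally, a $\lambda$-staircase satisfies $S(x)-S(0)\ge\lambda x$ for $x>0$, so $\lambda\le1$.

*Suppose $K$ is a null subfield of $\mathbb R$.* Given $\lambda>0$ in $K$, cover $K$ by an open set $\Omega\subseteq\mathbb R$ of measure less than $1/(2\lambda)$. Let $G(x)$ be $2\lambda$ times the measure of $\Omega\cap(-\infty,x)$. For each component $I$ of $\Omega$, the interval $G(I)$ has length $2\lambda|I|$. So there is $c_I\in\mathbb Q$ with $\lambda I+c_I\subseteq G(I)$. The map equal to $\lambda x+c_I$ on each $I\cap K$ is nondecreasing, with values in $K\cap[0,1]$. Lemma 4.1 gives $(\mathsf U)$, and in that case the assertion $m/s\in\Sigma$ is trivial.

*Suppose $K$ is non-Archimedean.* For $2\le\lambda\in O$, the set
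$$H=\{h:\lambda^n|h|<1\text{ for all }n\ge0\}$$
is a nonzero convex subgroup with $\lambda H=H$. Choose a representative $z$ of each coset of $H$, and put $S(z+h)=z+\lambda h$. This is a $\lambda$-staircase. (The construction was suggested by Shelah's results on order isomorphisms in models of arithmetic [15].) Hence $O_{\ge0}\subseteq\Sigma$.

If $O=K$, then $(\mathsf U)$ holds. It also holds if $\Sigma$ has an element outside $O$, since the powers of that element are unbounded. Otherwise $(\mathsf V)$ holds. In that case, affine changes of both coordinates turn $f$ into a map $(-1,1)\to[0,1]$ with derivative at least $m/(2s)$. By Lemma 4.2, $m/(4s)\in\Sigma$, and so $m/s\in\Sigma$. ⊣

**Definition 4.2.** The field $\mathbb R$ has *type* $\mathsf R$. Any other $K$ has type $\mathsf T^\pm$, $\mathsf V^\pm$, or $\mathsf U^\pm$, where the letter is given by Lemma 4.3 and the sign is $+$ exactly when $K$ is singular. We put $\Lambda=[0,1)$ in the types $\mathsf T^\pm$, and $\Lambda=\Sigma$ in the types $\mathsf V^\pm$ and $\mathsf U^\pm$.

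In each case $\Lambda$ is an initial segment of $\Sigma$ with no largest element.

## 5. The decision algorithm

A *shape* is a set of flags together with finitely many bounds $D[f]\bowtie c$. We assume that each strict flag is accompanied by its non-strict version, Up by the bound $D[f]\ge0$, and Down by $D[f]\le0$. These additions do not change the functions that have the shape on a nondegenerate interval. Let $J\subseteq K$ be the interval of derivative values allowed by the bounds.

Given $a<b$ and $y_0,y_1,t_0,t_1\in K$, put
$$s=\frac{y_1-y_0}{b-a},\qquad \ell(x)=y_0+s(x-a).$$
A *solution* is a continuously differentiable $f:[a,b]\to K$ of the given shape, with values $y_0,y_1$ and derivatives $t_0,t_1$ at $a,b$. Consider the following conditions.

- **(C1)** $t_0,t_1\in J$.
- **(C2)** Up requires $s>0$ or $t_0=s=t_1=0$, and Strict_Up requires $s>0$. For Down and Strict_Down the inequalities are reversed.
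- **(C3)** Convex requires $t_0<s<t_1$ or $t_0=s=t_1$, and Strict_Convex requires $t_0<s<t_1$. For Concave and Strict_Concave the inequalities are reversed.
- **(C4)** At least one of the following holds, where (c), (d), (e) are allowed only if $K\ne\mathbb R$:
  - (a) $t_0=s=t_1$;
  - (b) $s$ is an interior point of $J$;
  - (c) there is no monotonicity flag;
  - (d) $s\ne0$, and $u/s\in\Lambda$ for some nonzero $u\in J$;
  - (e) $J=\{0\}$, and either $K$ is singular or there is no strict monotonicity flag.

**Lemma 5.1.** *A solution exists if and only if (C1)–(C4) hold. In that case, for every $\varepsilon>0$ in $K$, there is a solution with $|f-\ell|<\varepsilon$ on $[a,b]$.*

*Proof. Necessity.* Conditions (C1) and (C2) are clear, and (C3) follows from Lemma 2.1. If $K=\mathbb R$, then $s\in J$ by the mean value theorem. If moreover $s$ is an endpoint of $J$, then $f-\ell$ is monotone and vanishes at both ends. So (a) or (b) holds.

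Let $K\ne\mathbb R$, and suppose that (a) and (c) fail. Replacing $f$ by $-f$ if necessary, assume that Up is present. Then $s>0$ and $J\subseteq K_{\ge0}$. If $J=\{0\}$, then (e) holds. Otherwise let $m\ge0$ be the left endpoint of $J$. We have $m/s\in\Lambda$: this is trivial for $m=0$, and for $m>0$ it follows from Lemma 4.3 and the failure of (a). Choose $\lambda\in\Lambda$ with $\lambda>m/s$, and then $u\in J$ with $0<u\le\lambda s$. This gives (d).

*Sufficiency.* In case (a), take $f=\ell$. From now on assume that (a) fails.

In case (b) we use quadratic splines, a standard device in shape-preserving interpolation [13]. Put
$$f(x)=\ell(x)+(b-a)\,Q\Big(\frac{x-a}{b-a}\Big).$$
Here $Q$ is the piecewise quadratic primitive, vanishing at $0$, of a continuous piecewise linear function $q$ on $[0,1]$. We need $q(0)=t_0-s$, $q(1)=t_1-s$, and $Q(1)=0$.

Suppose Convex is present, so that $\alpha=s-t_0$ and $\beta=t_1-s$ are positive. For $0<\delta\le\delta_0=1/(\alpha+\beta)$, let $q_\delta$ have the vertices
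$$(0,-\alpha),\quad(\delta\beta,0),\quad(1-\delta\alpha,0),\quad(1,\beta).$$
Its primitive vanishes at $1$ and is bounded in absolute value by $\alpha\beta\delta/2$. Take $q=(1-\eta)q_\delta+\eta q_{\delta_0}$, with $\delta,\eta>0$ small. Then $q$ is strictly increasing, so $f$ is strictly convex. The flag Concave is treated symmetrically.

If neither flag is present, let $q$ have the vertices
$$(0,t_0-s),\quad(\delta,c),\quad(1-\delta,c),\quad(1,t_1-s),\qquad c=-\frac{\delta(t_0+t_1-2s)}{2(1-\delta)}.$$
Again $Q(1)=0$. For small $\delta$, the function $Q$ is uniformly small and $s+c$ is interior to $J$.

In both constructions $f'$ is interior to $J$ on $(a,b)$. Hence $f$ satisfies the bounds, and is strictly monotone in the direction required by any monotonicity flag.

Now assume that (b) fails too. Then $K\neq\mathbb R$, and by (C1) and (C3) there is no convexity or concavity flag. If (c) fails, we may assume by symmetry that Up is present, so that $s>0$ and Down is absent.

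If (c) fails and (e) holds, then $t_0=t_1=0$. Let $S$ be a $0$-staircase with small error bound, strictly increasing if Strict_Up is present, and take
$$f(x)=y_0+(y_1-y_0)\frac{S(x)-S(a)}{S(b)-S(a)}.$$

In the two remaining cases we first find a function $h$ with $|h-\ell|<\varepsilon$ on $[a,b]$ and with constant derivative $u\in J$.

If (c) holds, take $u=t_0$ and
$$h(x)=y_0+u(x-a)+(s-u)(S(x)-a),$$
where $S$ is a $0$-staircase with small error bound.

If (c) fails and (d) holds, take the $u>0$ given by (d). Choose $s'\in(0,s)$ so close to $s$ that $u/s'\in\Lambda$ and $\kappa=(s-s')(b-a)/2<\varepsilon/2$. Put
$$h(x)=y_0+\kappa+s'(S(x)-a),$$
where $S$ is a $(u/s')$-staircase with error bound $\kappa/(2s')$. Then $|h-\ell|\le3\kappa/2$ on $[a,b]$, $h(a)>y_0$, and $h(b)<y_1$. Being nondecreasing with positive derivative, $h$ is strictly increasing.

It remains to correct the ends. Let $p_0,p_1$ be the polynomials of degree at most $2$ with
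$$p_0(a)=y_0,\quad p_0'(a)=t_0,\quad p_0'(b)=u,\qquad p_1(b)=y_1,\quad p_1'(b)=t_1,\quad p_1'(a)=u.$$
Their derivatives lie in $J$ on $[a,b]$, and if Up is present they are strictly increasing there. Choose $0<\delta<(b-a)/2$ so that $|p_0-\ell|<\varepsilon$ on $[a,a+\delta]$ and $|p_1-\ell|<\varepsilon$ on $[b-\delta,b]$. If Up is present, require also $p_0(a+\delta)<h(a)$ and $p_1(b-\delta)>h(b)$.

Choose a gap in each of these two short intervals. The function equal to $p_0$ before the first gap, to $h$ between the gaps, and to $p_1$ after the second is the required solution. ⊣

**Lemma 5.2.** *A shape is realized on $[a,+\infty)$ with $f(a)=y$ and $f'(a)=t$ if and only if it is realized on $[a,a+1]$ with these initial data. The same holds for $(-\infty,a]$ and $[a-1,a]$.*

*Proof.* One direction is restriction. Let $f$ realize the shape on $[a,a+1]$. If $f$ is affine, extend it affinely. Suppose it is not.

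If there is a convexity or concavity flag, let $u$ be the chord slope of $f$. If there is none and $J\ne\{t\}$, choose any $u\in J\setminus\{t\}$. In both cases
$$y+u(x-a)+(t-u)\frac{x-a}{1+x-a}$$
has the required shape. Indeed, its derivative moves strictly monotonically from $t$ towards $u$, and is interior to $J$ for $x>a$.

In the remaining case $J=\{t\}$. The line of slope $t$ works unless $t=0$ and a strict monotonicity flag is present. But then $f$ shows that $K$ is singular, and we take $y\pm(S(x)-S(a))$ for a strictly increasing $0$-staircase $S$.

The last assertion follows by reflection. ⊣

**Reduction algorithm.**

*Input:* an RDF-formula $\varphi(\bar x,\bar f)$ and a type $\tau$.

*Output:* an existential formula $\varphi^\tau(\bar x)$ of ordered fields, with an additional predicate for $O$ if $\tau=\mathsf V^\pm$.

Compute the ordered systems of Lemma 3.1, apply the following steps to each, and return the disjunction of the results.

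1. *Removal of comparisons.* For each atom $(f=g)_I$, add $y_j^f=y_j^g$ and $t_j^f=t_j^g$ at the finite ends of $I$. For each atom $(f>g)_I$, add $y_j^f>y_j^g$ at both ends.
2. *Removal of shapes.* On each cell, group the functional variables by the equivalence relation that the equality atoms on this cell generate. Collect the flags and bounds of each class into one shape. For a bounded cell, add (C1)–(C4) as they read in type $\tau$. For an unbounded cell, add them for the unit interval of Lemma 5.2, with new variables for the data at its other end.
3. *Removal of functional variables.* Delete all literals that contain a functional variable. Quantify existentially all numerical variables other than $\bar x$.

Statements such as $J=\{0\}$ are quantifier-free conditions on the bounds, so the output has the stated form. The predicate for $O$ occurs only positively.

**Theorem 5.1.** *If $K$ has type $\tau$, then $\exists\bar f\,\varphi(\bar x,\bar f)$ and $\varphi^\tau(\bar x)$ are equivalent for all $\bar x$ in $K$. The theories $\mathrm{Th}^+(K)$ and $\mathrm{Th}(K)$ are decidable and depend only on $\tau$.*

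*Proof.* The added conditions are necessary by Lemmas 5.1 and 5.2. Conversely, suppose they hold for one of the systems. Choose $\varepsilon>0$ less than half of each difference $y_j^f-y_j^g$ declared positive in step 1. Realize the shape of each class on each cell, within $\varepsilon$ of the chord if the cell is bounded. Strict comparisons occur only on bounded cells, so all comparisons hold. The pieces agree in value and derivative at each $v_j$, and hence form continuously differentiable functions on $K$.

Every sentence in the language of $\mathrm{Th}^+(K)$ thus translates effectively into a sentence about $K$ or, in the types $\mathsf V^\pm$, about $(K,O)$. The theory of real closed fields is complete and decidable [16]. So is the theory of real closed fields with a proper convex valuation ring, by Cherlin and Dickmann [7]. ⊣

## 6. The number of theories

For a type $\tau$, let $\mathrm{Th}(\tau)$ be the set of those $\varphi$ for which $(\neg\varphi)^\tau$ is unsatisfiable. This equals $\mathrm{Th}(K)$ for every $K$ of type $\tau$.

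**Lemma 6.1.** *Fields of different types have different theories $\mathrm{Th}^+$. They also have different theories $\mathrm{Th}$, except that $\mathrm{Th}(\mathsf V^+)=\mathrm{Th}(\mathsf U^+)$ and $\mathrm{Th}(\mathsf V^-)=\mathrm{Th}(\mathsf U^-)$. For every $\tau\neq\mathsf R$,*
$$\mathrm{Th}(\mathsf U^+)\subseteq\mathrm{Th}(\tau)\subseteq\mathrm{Th}(\mathsf T^-)\subseteq\mathrm{Th}(\mathsf R).$$

*Proof.* A $0$-staircase with small error bound refutes Const. If $S$ is a $2$-staircase with small error bound, then $S/2$ refutes Growth. Together with Lemmas 4.1 and 4.3, this gives the following table of validity.

| | $\mathsf R$ | $\mathsf T^-$ | $\mathsf T^+$ | $\mathsf V^-,\ \mathsf U^-$ | $\mathsf V^+,\ \mathsf U^+$ |
|---|---|---|---|---|---|
| Const | yes | no | no | no | no |
| Growth | yes | yes | yes | no | no |
| Flat | yes | yes | no | yes | no |

Consider the set of increments $f(1)-f(0)$ of functions that are nondecreasing with $f'\ge1$ on $[0,1]$. By Lemma 5.1, it is $K_{>0}$ in the types $\mathsf U^\pm$, and $\{s>0:1/s\in O\}$ in the types $\mathsf V^\pm$. So $\mathrm{Th}^+$ separates these types as well.

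For a fixed sign, $\varphi^{\mathsf U^\pm}$ is obtained from $\varphi^{\mathsf V^\pm}$ by deleting the requirements $u/s\in O$. Hence it is satisfiable whenever $\varphi^{\mathsf V^\pm}$ is. Conversely, if $\varphi^{\mathsf U^\pm}$ is satisfiable, all its variables, free and quantified, can be given values in $\mathbb A$. The deleted requirements then hold, because the field $\mathbb A$ is contained in $O$.

The inclusions follow since (C4) is weakened by passing from $\mathsf R$ to $\mathsf T^-$, from $\mathsf T$ to $\mathsf U$, and from $-$ to $+$. ⊣

It remains to find out which types occur.

**Lemma 6.2.** *A thick singular field is meager in $\mathbb R$. There is a field of type $\mathsf T^-$.*

*Proof.* Let $K$ be thick, with a strictly increasing $0$-staircase $S$. Then $K$ is the union of the sets
$$E_n=\{x\in K:\ |S(y)-S(x)|\le|y-x|\text{ for all }y\in K\text{ with }|y-x|<1/n\}.$$
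If $K$ is not meager, some $E_n$ is dense in a real open interval $I$ of length less than $1/n$. The restriction of $S$ to $E_n\cap I$ extends to a Lipschitz function $G$ on $I$, and $G=S$ on $K\cap I$ by monotonicity. The measurable set on which $G'$ exists and is nonzero misses $K$, so it is null. Thus $G$ is constant, a contradiction.

Take distinct elements $b_1,b_2,\dots$ of a transcendence basis $B$ of $\mathbb R$ over $\mathbb Q$. The real closures of the fields $\mathbb Q(B\setminus\{b_n,b_{n+1},\dots\})$ form an increasing sequence of proper subfields with union $\mathbb R$. All but finitely many of them are neither null nor meager, and so have type $\mathsf T^-$. ⊣

**Lemma 6.3.** *The field $\mathbb A$ has type $\mathsf U^+$.*

*Proof.* Since $\mathbb A$ is null, we need only show that it is singular. Enumerate $\mathbb A\cap[0,1]$ as $a_1,a_2,\dots$. We construct rationals $r_i$, constants $C_i$, and continuous strictly increasing real functions $G_n$ on $[-1,2]$ such that
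$$|G_n(x)-r_i|<C_i(x-a_i)^2\qquad(i\le n,\ x\ne a_i).$$
Let $G_0$ be the identity. To obtain $G_n$, alter $G_{n-1}$ on a short interval around $a_n$, keeping it continuous and strictly increasing, so that near $a_n$ it equals $r_n+(x-a_n)^3$ with $r_n$ rational. The earlier inequalities are strict at $a_n$, so they persist if the interval is short enough. Any large $C_n$ then works. The map $a_i\mapsto r_i$ is strictly increasing and has zero derivative. ⊣

For the next constructions put $e_n=2^{-n!}$, $n\ge1$, and let $P$ be the compact set of all subsums of $\sum e_n$. For $X\subseteq\mathbb R$, let $N(X)$ be the real closure of $\mathbb Q(P\cup X)$ in $\mathbb R$. Call $E\subseteq\mathbb R$ *thin* if there is $C$ such that, for every $n\geq 1$, $E$ is covered by $C^n$ intervals of length $Ce_n$.

**Lemma 6.4.** *If $X$ is finite, then $N(X)$ is a countable union of thin sets. In particular it is null.*

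*Proof.* The field $N(X)$ is the union of the sets $p(P^m)$, where $p$ ranges over the countably many functions $\mathbb R^m\to\mathbb R$ that are semialgebraic over $\mathbb Q(X)$. By $C^1$ cell decomposition, $\mathbb R^m$ is a countable union of sets on each of which $p$ is Lipschitz. Since $P^m$ is covered by $2^{mn}$ cubes of side $e_n$, the claim follows. ⊣

**Lemma 6.5.** *Under CH there is a field of type $\mathsf T^+$.*

*Proof.* Let $c=(c_n)$ be a sequence of independent uniform random points of the real interval $[0,1]$. Call $y\in\mathbb R$ *good* if $y\ne c_n$ for all $n$, and $|y-c_n|>\sqrt{e_n}$ for all large $n$.

For a thin set $E$, the probability that $c_n$ is within $\sqrt{e_n}$ of $E$ is at most $C^n(Ce_n+2\sqrt{e_n})$, and these bounds are summable. So, for each finite $X$, Lemma 6.4 and the Borel–Cantelli lemma show that almost surely all elements of $N(X)$ are good.

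Call a finite set $X$ *typical* if, for every $k\ge0$ and almost all $\bar x\in\mathbb R^k$, all elements of $N(X\cup\bar x)$ are good. The set of pairs $(c,\bar x)$ for which $N(\bar x)$ has an element that is not good is analytic, hence measurable. By Fubini's theorem we can therefore fix a sequence $c$, dense in $[0,1]$, for which $\emptyset$ is typical. By Fubini's theorem again, if $X$ is typical then so is $X\cup\{x\}$ for almost all $x$.

Using CH, list the Borel null sets as $(A_\xi)_{\xi<\omega_1}$. Choose recursively $x_\xi\notin A_\xi$ so that all finite subsets of $\{x_\eta:\eta\le\xi\}$ are typical. Only countably many null sets must be avoided at each step. The field $K=N(\{x_\xi:\xi<\omega_1\})$ is not null. All its elements are good, so $K\ne\mathbb R$.

The function $g(x)=\sum_{c_n<x}e_n$ takes values in $P\subseteq K$ and is strictly increasing on $[0,1]$. Let $x\in K$, and let $n_0$ be large. If $y$ is close enough to $x$, every $c_n$ between $x$ and $y$ has $n\ge n_0$, and hence $\sqrt{e_n}<|y-x|$. Therefore
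$$|g(y)-g(x)|\le|y-x|\sum_{n\ge n_0}\sqrt{e_n}.$$
Letting $n_0$ grow gives $g'(x)=0$. ⊣

The last three types require fields on which certain monotone maps do not exist. We obtain them by a diagonalization in the manner of Dushnik and Miller [9].

Let $\mathbb H$ be a real closed field of cardinality $\mathfrak c=2^{\aleph_0}$, with a countable real closed subfield $K_0$. A *zigzag* is a family of closed rectangles $X_w\times Y_w\subseteq\mathbb H^2$, indexed by the finite binary words, with the following properties.

- **(Z1)** The endpoints of $X_w$ lie in $K_0$. The intervals $X_{w0}<X_{w1}$ are contained in $X_w$, and $Y_{w0}<Y_{w1}$ are contained in $Y_w$.
- **(Z2)** For each infinite binary sequence $\sigma$, the set $X_\sigma=\bigcap_nX_{\sigma|n}$ is nonempty.
- **(Z3)** Let $M_w$ be the set of slopes of the segments joining $X_{w0}\times Y_{w0}$ to $X_{w1}\times Y_{w1}$. Either $M_{w'}<M_w$ whenever $w'$ properly extends $w$, or $M_{w'}>M_w$ whenever $w'$ properly extends $w$.

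A nondecreasing map $g:K\to K$, where $K_0\subseteq K\subseteq\mathbb H$, *supports* the zigzag if it sends the left and right endpoints of each $X_w$ to those of $Y_w$.

**Lemma 6.6.** *There is a real closed field $K$ with $K_0\subseteq K\subseteq\mathbb H$ such that no nondecreasing map $K\to K$ supports a zigzag.*

*Proof.* Put $Y_\sigma=\bigcap_nY_{\sigma|n}$. It suffices to arrange that each zigzag has a branch $\sigma$ such that $K$ meets $X_\sigma$ and misses $Y_\sigma$.

There are at most $\mathfrak c$ zigzags. We treat them one at a time, starting from $K_0$ and taking unions at limit stages. At stage $\xi<\mathfrak c$ we have a real closed field $F$ and a list of convex subsets of $\mathbb H$ disjoint from $F$. Both the field and the list have cardinality at most $|\xi|+\aleph_0$.

For the current zigzag choose points $x_\sigma\in X_\sigma$. The real closure of $F(x_\sigma)$ consists of the values $p(x_\sigma)$, where $p:\mathbb H\to\mathbb H$ is semialgebraic over $F$. Fix such a $p$. Split $\mathbb H$ into finitely many points and intervals, on each of which $p$ is monotone and either convex or concave.

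If $C$ is on the list, then $p(x_\sigma)\in C$ for only finitely many $\sigma$. Indeed, two such points $x_\sigma$ in one piece would have some $z\in K_0$ between them, and then $p(z)\in C\cap F$.

Also, $p(x_\sigma)\in Y_\sigma$ for only countably many $\sigma$. Otherwise uncountably many such $\sigma$ have $x_\sigma$ in one piece. This set of sequences has two condensation points. So, for some $w$, it contains $\sigma_1<\sigma_2$ extending $w0$ and $\sigma_3<\sigma_4$ extending $w1$. Consider the three consecutive chords of $p$ through $x_{\sigma_1},\dots,x_{\sigma_4}$. By (Z3), the middle slope is strictly larger than both others, or strictly smaller than both. This contradicts convexity as well as concavity.

Letting $p$ and $C$ vary excludes at most $|\xi|+\aleph_0<\mathfrak c$ branches. Take any other $\sigma$, replace $F$ by the real closure of $F(x_\sigma)$, and add $Y_\sigma$ to the list. ⊣

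**Lemma 6.7.** *There are fields of types $\mathsf U^-$, $\mathsf V^-$, and $\mathsf V^+$. The first can be taken Archimedean.*

*Proof.* We apply Lemma 6.6 in two settings.

1. $\mathbb H=N(\emptyset)$, $K_0=\mathbb A$, $\theta=1/2$, and $D$ is the set of finite subsums of $\sum e_n$.
2. $\mathbb H$ is the Hahn field $\mathbb R((\theta^{\mathbb Q}))$, with $\theta$ positive infinitesimal, and $K_0=D$ is the real closure of $\mathbb Q(\theta)$. This $\mathbb H$ is real closed and spherically complete for its valuation $\mathrm{val}$, where $\mathrm{val}(\theta)=1$.

In both settings $\theta^n\to0$, the set $D\subseteq K_0$ has no isolated points, and Cauchy sequences in $D$ converge in $\mathbb H$.

*In both settings, $K$ is not singular.* Suppose $g:K\to K$ is strictly increasing with $g'\equiv0$. We build a zigzag supported by $g$, starting from $[-1,1]$.

Suppose $X_w$ has a point $z\in D$ in its interior. Let $\mu\in K$ be a positive lower bound for the slope sets of the proper prefixes of $w$. Choose another $z'\in D$ interior to $X_w$, so close to $z$ that the slope $\nu>0$ of $g$ between them is less than $\mu/2$. By continuity, there are intervals $X_{w0}<X_{w1}$ around these two points, contained in $X_w$, with endpoints in $K_0$ and length less than $\theta^{|w|}$, such that $M_w\subseteq(\nu/2,2\nu)$.

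This gives (Z1) and (Z3). Along each branch the chosen points of $D$ form a Cauchy sequence, which gives (Z2). We have contradicted Lemma 6.6.

In setting 1, the field $K$ is null by Lemma 6.4, so it has type $\mathsf U^-$.

*In setting 2, $K$ has type $\mathsf V^-$.* Here $O=\{x\in K:\mathrm{val}(x)\ge0\}$, and we must show that $1/\theta\notin\Sigma$. Suppose $S$ is a $(1/\theta)$-staircase with error bound $1/2$, and put $g=\theta S$. Then $g$ is strictly increasing and $g'\equiv1$. For an interval $I$ with endpoints in $K_0$, let $d(I)$ be the valuation of the chord slope of $g$ on $I$. Thus $d([-1,1])=1$.

We claim that if $d(I)>0$ and $\eta>0$ is rational, then some interval $I'$ with endpoints in $K_0$ and middle third $I''$ satisfies
$$0<d(I')\le d(I'')<\eta,$$
and lies in a valuation ball contained in $I$.

Let $z$ be the midpoint of $I$, and put $r_0=\mathrm{val}(|I|)$. For rational $r>r_0$ put
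$$\rho(r)=\mathrm{val}\big(g(z+\theta^r)-g(z-\theta^r)\big).$$
This function is nondecreasing and is at least $r_0+d(I)$. Since $g'(z)=1$, it equals $r$ for large $r$. Hence the real number $r^*=\inf\{r>r_0:\rho(r)\le r\}$ exceeds $r_0$, and
$$r<\rho(r)\le r^*\qquad\text{for }r_0<r<r^*.$$
Choose rationals $r,r'$ with $\max(r_0,r^*-\eta)<r<r^*$ and $r<r'<\rho(r)$. Put $I'=[z-3\theta^{r'},z+3\theta^{r'}]$. Then
$$d(I')\ge\rho(r)-r'>0,\qquad d(I')\le d(I'')=\rho(r')-r'\le r^*-r'<\eta .$$
The ball $\{x:\mathrm{val}(x-z)\ge r'\}$ contains $I'$ and is contained in $I$. The claim is proved.

Starting from $[-1,1]$ and $\eta=1$, apply the claim to each $X_w$. Let $X_{w0},X_{w1}$ be the outer thirds of $I'$, and use $d(I')$ as the value of $\eta$ for both. These thirds have $d\ge d(I')>0$, so the construction continues.

The valuations of the slopes in $M_w$ lie in $[d(I'),d(I'')]$. Hence slopes increase strictly along branches, which is (Z3). Spherical completeness gives (Z2). So $g$ supports a zigzag, contrary to Lemma 6.6.

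*In setting 2, the closure $\widehat K$ of $K$ in $\mathbb H$ has type $\mathsf V^+$.* This field is the Cauchy completion of $K$, and the completion of a real closed field is real closed [14]. Let $\widehat O$ be its valuation ring.

Fix representatives of $\widehat O/\theta\widehat O$. Every $x\in\widehat O$ has a unique expansion $\sum_{n\ge0}a_n\theta^n$ whose coefficients are representatives. Put $\phi(x)=\sum a_n\theta^{2n}$. If the expansions of $x$ and $x'$ first differ at $n$, then $\mathrm{val}(a_n-a_n')<1$. So $(\phi(x)-\phi(x'))/(x-x')$ is positive and has valuation $n>\mathrm{val}(x-x')-1$. Hence $\phi$ is strictly increasing with zero derivative, and $\widehat K$ is singular.

Suppose $\widehat K$ had type $\mathsf U^+$. Put $\lambda=1/\theta$, and let $S$ be an $8\lambda$-staircase on $\widehat K$ with error bound $1$. Apply Lemma 4.2 to $(S+2)/4$, obtaining a function $g$ and a partition into balls. For each ball $B$, use the density of $K$ to choose $x_B\in B\cap K$ and $y_B\in g(B)\cap K$. Replace $g$ on $B$ by $x\mapsto y_B+\lambda(x-x_B)$.

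This leaves each image $g(B)$ unchanged, so the new function is nondecreasing with values in $[0,1]$. It sends points of $K$ into $K$. Lemma 4.1 now gives $1/\theta\in\Sigma(K)$, a contradiction. ⊣

We can now state the main result.

**Theorem 6.1.** *For every real closed field $K$, the theories $\mathrm{Th}(K)$ and $\mathrm{Th}^+(K)$ are decidable. As $K$ ranges over all real closed fields, one of the following holds:*

1. *there are exactly five theories $\mathrm{Th}(K)$ and seven theories $\mathrm{Th}^+(K)$;*
2. *there are exactly four theories $\mathrm{Th}(K)$ and six theories $\mathrm{Th}^+(K)$.*

*The first alternative holds under CH. The second holds if every meager subgroup of $(\mathbb R,+)$ is null. If ZFC is consistent, it does not decide between them. In either case, every theory $\mathrm{Th}(K)$ is that of a real closed subfield of $\mathbb R$.*

*Proof.* Decidability is Theorem 5.1. The six types other than $\mathsf T^+$ are realized, by $\mathbb R$ and the fields of Lemmas 6.2, 6.3, and 6.7. So, by Lemma 6.1, alternative 1 holds if $\mathsf T^+$ is realized, and alternative 2 holds if it is not. The fields exhibited outside the types $\mathsf V^\pm$ are Archimedean, as is any field of type $\mathsf T^+$. With Lemma 6.1 this gives the last assertion.

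Under CH, Lemma 6.5 applies. On the other hand, a field of type $\mathsf T^+$ is a meager non-null subgroup of $\mathbb R$, by Lemma 6.2. Rosłanowski and Shelah [12, Theorem 4.1] proved it relatively consistent with ZFC that every meager subgroup of $(\mathbb R,+)$ is null. ⊣

**Corollary 6.1.**

1. *An RDF-formula is valid over all real closed fields if and only if it is valid over $\mathbb A$. This is decidable.*
2. *It is decidable whether an RDF-formula is valid over $\mathbb R$ and over no other real closed field.*
3. *If ZFC is consistent, the statement "every real closed field that satisfies Growth satisfies Flat" is independent of ZFC.*

*Proof.* Part 1 follows from Lemmas 6.1 and 6.3. By Lemmas 6.1 and 6.2, the formulae in part 2 are those in $\mathrm{Th}(\mathsf R)\setminus\mathrm{Th}(\mathsf T^-)$. The statement in part 3 says that no field has type $\mathsf T^+$. ⊣

## 7. Conclusions

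The decidability of RDF does not depend on the completeness of the real line. Over any real closed field, the validity of every RDF-formula is determined, effectively, by the validity of the three formulae Const, Growth, and Flat. The numerical relations defined by RDF-formulae are semialgebraic, except in the types $\mathsf V^\pm$, where a valuation ring becomes definable.

Our argument uses the fact that, on each cell, distinct functions interact only through equalities and strict comparisons. It does not cover the language with sums of functions [2]. We do not know whether that language has finitely many theories over real closed fields, or whether all of them are decidable.
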